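\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Justify}{\textbf{Justify}}
\newcommand{\PG}{\mathcal{PG}}
\newcommand{\pr}{\mathit{Pr}}
\newcommand{\jl}{\mathit{jl}}
\newcommand{\dir}{\mathit{dj}}

\title{A Short Proof that Justify Steps Solve\\ Finite Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Several algorithms for parity games can be described by one operation,
\Justify. Lapauw, Bruynooghe and Denecker proved that \Justify{} steps,
applied in any order from any safe justification, solve a finite parity
game. This paper gives a shorter, self-contained proof. Safety follows from
one property of edges, and termination needs no order over justifications.
As a by-product, the longest iteration over all games with $n$ nodes has
$\varphi^n$ steps up to a polynomial factor, where $\varphi$ is the golden
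ratio.
\end{abstract}

\section{Introduction}

In a parity game, two players move a token forever along the edges of a
finite graph whose nodes carry priorities. The parity of the highest
recurring priority decides who wins. To solve the game is to find the winner
of each node, together with strategies that secure these wins.

The problem is closely tied to the $\mu$-calculus~\cite{EJ91}. Its classical
algorithms include fixpoint iteration~\cite{BFL14,DR19}, Zielonka's
algorithm~\cite{Zie98} and priority promotion~\cite{BDM16}. Building on
their work on justifications~\cite{LBD20}, Lapauw, Bruynooghe and
Denecker~\cite{LBD21} obtained versions of all three by scheduling a single
operation, \Justify. Their main theorem~\cite[Theorem~2]{LBD21} says that
every schedule succeeds, from every safe starting point.

We derive this theorem from two observations. First, the justification
levels computed \emph{before} a step do not decrease along the edges present
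\emph{after} it. Second, once the default winner of a node has been
overturned, it is restored only when the default winner of a node of higher
priority is overturned.

Section~\ref{sec:games} fixes the notation for parity games.
Section~\ref{sec:just} recalls \Justify, proves the theorem and compares the
proof with earlier work. The proof relies on no other result, not even on
determinacy. Section~\ref{sec:length}, which the theorem does not need,
draws bounds on the number of steps from the second observation.
Section~\ref{sec:conclusion} concludes.

\section{Parity games}\label{sec:games}

The players are $0$ (Even) and $1$ (Odd), and $\bar\alpha=1-\alpha$ is the
opponent of $\alpha$. A \emph{parity game} $\PG=(V,E,O,\pr)$ consists of a
directed graph $(V,E)$ in which every node has a successor, an owner
function $O:V\to\{0,1\}$ and a priority function $\pr:V\to\mathbb N$. As
in~\cite{LBD21}, $V$ is finite. We write $n$ for the number of nodes and $d$
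for the number of distinct priorities.

A \emph{play} is an infinite path. It is won by player $p\bmod 2$, where $p$
is the highest priority that it visits infinitely often. A \emph{strategy}
for $\alpha$ selects a successor at some of the nodes owned by $\alpha$, and
a play is \emph{consistent} with it if it follows these selections. A
\emph{solution} is a function $W:V\to\{0,1\}$ together with, for each player
$\alpha$, a strategy $\sigma_\alpha$ on $\{w\mid O(w)=W(w)=\alpha\}$ such
that $\alpha$ wins every play that starts in $W^{-1}(\alpha)$ and is
consistent with $\sigma_\alpha$.

\section{Justifications}\label{sec:just}

The three definitions of this section restate those of~\cite{LBD21}.

\subsection{Safe justifications}

A \emph{hypothesis} is a function $H:V\to\{0,1\}$, read as a guess of the
winners. The \emph{default hypothesis} is $H_d(w)=\pr(w)\bmod 2$. A
\emph{direct justification} of a node $v$ for $\alpha$ is a set $\dir$ of
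edges leaving $v$: exactly one if $\alpha$ owns $v$, and all of them
otherwise. It \emph{wins $v$ for $\alpha$ under $H$} if moreover
$H(y)=\alpha$ for all $(v,y)\in\dir$.

\begin{definition}[Justification, level]
A \emph{justification} is a triple $J=(V,D,H)$ with $D\subseteq E$ and $H$ a
hypothesis. A node is \emph{justified} if an edge of $D$ leaves it. A node
$w$ \emph{reaches} $u$ if $D$ has a path, possibly of length $0$, from $w$
to $u$. With $\min\emptyset=+\infty$, the \emph{levels} of a node and of a
direct justification are
\begin{align*}
\jl(w)&=\min\{\pr(u)\mid u\text{ is unjustified and }w\text{ reaches }u\},\\
\jl(\dir)&=\min\{\jl(y)\mid (v,y)\in\dir\}.
\end{align*}
\end{definition}

\begin{definition}[Safe justification]
A justification $(V,D,H)$ is \emph{safe} if
\begin{description}
\item[(S1)] for each justified $w$, the edges of $D$ leaving $w$ form a
  direct justification that wins $w$ for $H(w)$ under $H$;
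\item[(S2)] each infinite path in $D$ from a node $w$ is won by $H(w)$;
\item[(S3)] $H(w)=H_d(w)$ for each unjustified $w$;
\item[(S4)] $\pr(w)\le\jl(w)$ for each node $w$.
\end{description}
\end{definition}

An unjustified node $u$ has $\jl(u)=\pr(u)$, so the \emph{empty
justification} $(V,\emptyset,H_d)$ is safe. By (S1), $H$ is constant along
every path in $D$.

\subsection{The operation Justify}

\begin{definition}[\Justify]
Let $J=(V,D,H)$ be safe and let $\dir$ win $v$ for $\alpha$ under $H$. The
step $\Justify(J,v,\dir)$ is \emph{executable} if
\begin{equation}\label{eq:pre}
\jl(v)\le\jl(\dir),\quad\text{with strict inequality if $v$ is justified.}
\tag{P}
\end{equation}
If $H(v)=\bar\alpha$, we call the step a \emph{flip} of $v$ and let $R$ be
the set of nodes that reach $v$. Otherwise $R=\emptyset$. The step first
\emph{resets} each $w\in R$: it deletes the edges of $D$ leaving $w$ and
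sets $H(w)$ to $H_d(w)$. It then makes $\dir$ the set of edges of $D$
leaving $v$ and sets $H(v)$ to $\alpha$.
\end{definition}

\begin{example}\label{ex:game}
The game $\PG_n$ has nodes $1,\dots,n$ and all possible edges, including
loops. Node $i$ has priority $i$ and owner $(i+1)\bmod 2$. In $\PG_4$, start
from the empty justification and use in turn the single edges $(1,2)$,
$(2,3)$, $(3,4)$ and $(1,4)$. All four steps are flips. The second resets
node $1$ and the third resets node $2$. Two more steps, which are not flips,
justify first $2$ and then $4$ with all their edges. The result shows that
Even wins every node by always moving to $4$.
\end{example}

\begin{lemma}\label{lem:safe}
The result $J'=(V,D',H')$ of an executable step $\Justify(J,v,\dir)$ is
safe. Its levels $\jl'$ satisfy $\jl'(v)\ge\jl(\dir)$, and
$\jl'(w)\ge\jl(w)$ for every $w$ that is justified in $J'$.
\end{lemma}

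\begin{proof}
Throughout, $\jl$ is the level in $J$. We claim that
\begin{equation}\label{eq:edge}
y\notin R\quad\text{and}\quad\jl(x)\le\jl(y)
\qquad\text{for every }(x,y)\in D'. \tag{$*$}
\end{equation}
If $x\ne v$, then $x\notin R$ and $(x,y)\in D$, and both claims hold because
in $J$ the node $x$ reaches everything that $y$ reaches. If $x=v$, the
inequality follows from~\eqref{eq:pre}, and $y\notin R$ because
$H(y)=\alpha$ while $H=\bar\alpha$ on $R$.

(S1) and (S3). We have $H'=H$ outside $R$. This covers all justified nodes
of $J'$ other than $v$ and, by~\eqref{eq:edge}, the targets of all edges of
$D'$. As $H'(v)=\alpha$, (S1) holds. An unjustified node of $J'$ was either
reset or left as it was, so (S3) holds.

(S2). Let $\pi$ be an infinite path in $D'$. By (S1), $H'$ is constant on
$\pi$, so we may drop a prefix and assume that each node on $\pi$ recurs
infinitely often. By~\eqref{eq:edge}, $\jl$ is constant on $\pi$ and $\pi$
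avoids $R$, so that $H'=H$ on $\pi$. If $\pi$ avoids $v$, it is a path in
$D$ and (S2) for $J$ applies. Otherwise $\pi$ uses an edge of $\dir$, so
$\jl(\dir)\le\jl(v)$, and by~\eqref{eq:pre} $v$ is unjustified in $J$. Each
$w$ on $\pi$ then has $\pr(w)\le\jl(w)=\jl(v)=\pr(v)$. Hence $\pi$ is won by
$H_d(v)=H(v)=H'(v)$.

(S4) and the levels. Take a path $w,y,\dots,u$ in $D'$, possibly with $y=u$,
from a justified to an unjustified node of $J'$. By~\eqref{eq:edge}, $u$ was
not reset, so it is unjustified in $J$ too, and
\[ \jl(w)\le\jl(y)\le\jl(u)=\pr(u). \]
Minimizing over these paths gives $\jl'(w)\ge\jl(w)\ge\pr(w)$ and, for
$w=v$, also $\jl'(v)\ge\jl(\dir)$. At unjustified nodes (S4) is trivial.
\qed
\end{proof}

\subsection{Iterating Justify}

An \emph{iteration} is a sequence of executable steps that starts from a
safe justification and applies each step to the result of the previous one.

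\begin{lemma}\label{lem:flip}
Between any two flips of a node $v$, an iteration flips a node $u$ with
$\pr(u)>\pr(v)$ and $H_d(u)\ne H_d(v)$.
\end{lemma}

\begin{proof}
Direct justifications of one node for opposite players share an edge, so
they cannot both win under the same hypothesis. By (S1) and (S3), a node
about to be flipped is therefore unjustified and has its default hypothesis.

So $H(v)\ne H_d(v)$ after the first flip of $v$, and $H(v)=H_d(v)$ before
the second. Some flip in between, say of $u$, changes $H(v)$ back to
$H_d(v)$. Just before that flip, $v$ reaches the unjustified node $u$, hence
\[
\pr(v)\le\jl(v)\le\pr(u)
\qquad\text{and}\qquad
H_d(v)\ne H(v)=H(u)=H_d(u).
\]
The two priorities differ in parity, so $\pr(v)<\pr(u)$. \qed
\end{proof}

\begin{theorem}[Lapauw, Bruynooghe and Denecker]\label{thm:main}
In a finite parity game $\PG$, every iteration from a safe justification, in
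particular from $(V,\emptyset,H_d)$, is finite. If it cannot be extended,
then its last justification $(V,D,H)$ justifies all nodes and solves $\PG$:
$H$ gives the winners and $D$ contains winning strategies for both players.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:flip} and downward induction on the priority, each node is
flipped finitely often. In a stretch of steps without flips, nothing is
reset. After its first step in the stretch, a node $v$ thus stays justified.
By Lemma~\ref{lem:safe} and~\eqref{eq:pre}, its level then never falls, and
it rises at every further step on $v$. There are only $d+1$ possible levels,
so the stretch has at most $n(d+1)$ steps. Hence the iteration is finite.

Its last justification $(V,D,H)$ is safe by Lemma~\ref{lem:safe}. Suppose it
has unjustified nodes, and let $v$ be one of least priority. Then all levels
are at least $\pr(v)=\jl(v)$. Either some edge from $v$ wins $v$ for its
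owner under $H$, or the set of all its edges wins $v$ for the opponent. In
both cases \eqref{eq:pre} holds and the iteration can be extended.

So, if it cannot be extended, all nodes are justified. For
$O(w)=H(w)=\alpha$, let $\sigma_\alpha(w)$ be the unique successor of $w$ in
$D$. By (S1), a play that starts in $H^{-1}(\alpha)$ and is consistent with
$\sigma_\alpha$ stays in $H^{-1}(\alpha)$ and uses only edges of $D$. By
(S2), $\alpha$ wins it. \qed
\end{proof}

\subsubsection{Discussion}
The only earlier proof of Theorem~\ref{thm:main} that we know is the one
in~\cite{LBD21}. (That paper refers to Lapauw's thesis for further material;
we have not seen the thesis.) For safety, it first studies three elementary
modifications of a justification (Proposition~2 there). It then treats flips
and other steps separately, once for cycles and once for levels (Lemma~1
there). Here~\eqref{eq:edge} replaces the proposition and both case
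distinctions. For termination, it assigns to each justification a tuple that
counts the justified nodes of each level, orders the tuples
lexicographically, and checks in three cases that a step increases the tuple
(Definition~8 and Lemma~3 there). This requires weighing what a flip gains
against what its resets destroy. Lemma~\ref{lem:flip} makes that unnecessary,
since it follows only the hypothesis of a single node.

Several ingredients are due to~\cite{LBD21} and are reproved above: that $v$
has the highest priority on a newly closed cycle, that levels do not fall
when nothing is reset, and that only unjustified nodes are flipped. The last
two paragraphs of the proof of Theorem~\ref{thm:main} also follow that
paper.

Lemma~\ref{lem:flip} adapts the usual counting argument for nested fixpoint
iteration. Van Dijk and Rubbens~\cite{DR19} keep track of the nodes with
$H\ne H_d$, which they call distractions, and their algorithm resets lower
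distractions whenever it finds a higher one. Resetting only fixpoints of the
opposite parity is an optimization found in~\cite{BFL14}, and the idea goes
back to Emerson and Lei~\cite{EL86}. In those algorithms the nesting of the
loops imposes this discipline. Lemma~\ref{lem:flip} shows that safety
imposes it on every order of \Justify{} steps.

\section{The length of an iteration}\label{sec:length}

The conclusion of~\cite{LBD21} proposes to study the longest sequence of
\Justify{} steps. Lemma~\ref{lem:flip} gives its exact exponential growth
rate in $n$. Let $F_1=F_2=1$, $F_3=2,\dots$ be the Fibonacci numbers, so that
$F_n=\Theta(\varphi^n)$ with $\varphi=(1+\sqrt5)/2$.

\begin{proposition}\label{prop:length}
(i) In a game with $n$ nodes and $d$ distinct priorities, every iteration
has at most $F_{n+3}-2$ flips and $O(nd\,\varphi^n)$ steps.
(ii) The game $\PG_n$ of Example~\ref{ex:game} has an iteration from the
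empty justification with $F_{n+1}-1$ flips.
\end{proposition}

\begin{proof}
(i) List the nodes by non-increasing priority. Let $a_i$ be one plus the
total number of flips of the nodes of even priority among the first $i$
nodes, and define $b_i$ likewise for odd priority. Then $a_0=b_0=1$. By
Lemma~\ref{lem:flip}, passing from $i$ to $i+1$ leaves one of the two numbers
unchanged and adds at most that number to the other. By induction, the
smaller of $a_i,b_i$ is at most $F_{i+1}$ and the larger is at most
$F_{i+2}$. So there are $a_n+b_n-2\le F_{n+3}-2$ flips. We saw that each
stretch without flips has at most $n(d+1)$ steps.

(ii) By (S4), a flip of a node $v$ of $\PG_n$ changes no node above $v$. We
show the following by induction on $u$. From any safe justification in which
$1,\dots,u$ are unjustified, one can perform $F_{u+1}-1$ flips of nodes below
$u$, after which each justified node below $u$ has an edge to $u$ in $D$.
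The case $u=n$ is the claim.

For $u=1$ there is nothing to do. For $u>1$, treat the nodes
$v=u-1,u-3,\dots$ in this order, each time starting with $1,\dots,v$
unjustified. Apply the induction hypothesis to $v$, and then justify $v$ with
$\{(v,u)\}$. This is an executable flip, because $H(u)=O(v)\ne H(v)$ and
$\jl(v)=v<u=\jl(u)$. It resets all justified nodes below $v$, as the next
round requires. In the end, the justified nodes below $u$ are
$u-1,u-3,\dots$, each with an edge to $u$. The round for $v$ has $F_{v+1}$
flips, so the total is $F_u+F_{u-2}+\cdots=F_{u+1}-1$, where the sum ends in
$F_2$ or $F_3$. \qed
\end{proof}

The upper bound holds for every schedule. The lower bound uses one
deliberately wasteful schedule, and says nothing about the three algorithms
reconstructed in~\cite{LBD21}.

\section{Conclusion}\label{sec:conclusion}

We gave a short proof that \Justify{} steps solve a finite parity game, in
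any order and from any safe justification. A step preserves safety because
the edges present after it avoid the reset nodes and respect the old levels.
An iteration ends because a flip is undone only by a flip of higher priority
and opposite parity. The same fact, with a matching example, places the
longest iteration on $n$ nodes between $\Omega(\varphi^n)$ and
$O(n^2\varphi^n)$ steps.

Two questions remain: (i) closing the polynomial gap between these bounds,
and (ii) finding the growth rate for the variants of \Justify{} with larger
reset sets that are mentioned after the theorem in~\cite{LBD21}.
Lemma~\ref{lem:flip} does not cover those variants, since it uses that every
reset node reaches the flipped node.

\end{document}
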